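# Decoupling Timing from Team Selection for Long-Term Intermittent Deployment in Reversible Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when to deploy a robot team, and which robots to send, under a budget on the number of deployments. The environment is a stationary, time-reversible Markov process, and the payoff is a log-Laplace functional of the sensing intensities. Such payoffs include the mutual information collected by a Kalman filter with process noise, in any dimension, and the expected number of detected events in a Poisson population. We prove that no schedule has a higher long-run payoff than repeating its average sensing effort at equal intervals. Equal spacing is therefore optimal in the long run for a fixed team and for divisible effort. Among irreducible finite chains and stable linear Gaussian systems, this property characterizes reversibility. For event detection with indivisible robots and a matroid constraint on each team, a polynomial-time algorithm attains $1-1/e-\varepsilon$ of the optimum over all times and teams, up to an additive term independent of the horizon. Any factor above $1-1/e$ is NP-hard. For Kalman filtering, the algorithm is near-optimal in the long run when each robot supplies a small share of the precision.

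## I. Introduction

A team that monitors a field for a season cannot stay there all season. Its operator has a limited number of deployments and must choose both their times and their members. These choices interact, because the value of a robot depends on what earlier teams saw and how long ago they saw it. Liu and Williams [1] pose this *intermittent deployment* problem and couple it with task allocation. Their Kalman filter example relies on conditions from [2] that exclude process noise, and the simulated environment is static. Timing starts to matter only when the environment changes, which is the case treated here.

Exact results on timing mostly concern scalar processes. Threshold policies are optimal for a scalar Kalman filter with costly observations [3], and equidistant designs are optimal for estimating the mean of an Ornstein–Uhlenbeck process [4]. In higher dimensions, periodic schedules approximate the optimum, but the period and the pattern within it must be searched for [5]. A convex relaxation is tight when sensors can be switched arbitrarily fast [6], which a deployment budget forbids. Other work fixes the measurement times [7], optimizes the rates of Poisson measurements [8], or designs patrols for events at fixed stations [9].

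Generic submodular methods pay for each of the two decisions. If deployments are added greedily, each with a $(1-1/e)$-approximate team, the standard guarantee is $1-e^{-(1-1/e)}\approx0.469$ [10]. The bounds stated in [1] likewise multiply the losses of two stages. We show that detailed balance, which holds for diffusion and for random walks on undirected graphs, can remove the second loss.

Our main tool is the Donsker–Varadhan rate function [11] of a sampled process. We prove that reversibility makes it concave in the sampling interval. The averaging of intensities is in the spirit of Friedland and Karlin [12], and the time dependence of related entropic costs is studied in [13]. The algorithm uses two known devices: the concave exponential relaxation of coverage [14] and swap rounding [15].

*Contributions:*

1. For every stationary reversible Markov environment, we prove that equal spacing with constant effort is optimal in the long run among all schedules with the same average effort.
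2. We prove the converse for irreducible finite chains and stable linear Gaussian systems.
3. In reversible environments, up to a term independent of the horizon, we obtain the optimal factor $1-1/e$ for event detection with changing teams. We obtain the same factor, for both event detection and Kalman filtering, when a task allocation fixes the team.

*Organization:* Section II gives the models and problems. Section III proves the timing theorem and its converse. Section IV analyzes the algorithm, Section V gives examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Submodular Functions and Matroids

The polytope of a matroid is the convex hull of the indicator vectors of its independent sets. We use two known results.

* *Continuous greedy* [16] maximizes a nonnegative, non-decreasing submodular function over a matroid within a factor $1-1/e-\varepsilon$ in expectation, in polynomial time.
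* *Swap rounding* [15] turns a point $y$ of the polytope into a random independent set $B$. It follows a martingale from $y$ to $\mathbf 1_B$ that changes at most two coordinates per step. Every submodular function has at least the same expectation on $B$ as under independent sampling with probabilities $y$.

### B. Environments and Payoffs

The environment is a stationary Markov process $(X_t)_{t\in\mathbb R}$ on a standard Borel space, with stationary law $m$ and transition kernels $P_t$. It is *reversible* if the measure $m(dx)P_t(x,dx')$ is symmetric for every $t$. We write $\langle u,w\rangle=\int uw\,dm$.

**Definition 1.** A *schedule* consists of times $t_1<\dots<t_\ell$ and measurable *intensities* $v_1,\dots,v_\ell$ from the state space to $[0,\infty)$. Its payoff is

$$J=-\log \mathbb E\exp\Big(-\sum_{i=1}^{\ell}v_i(X_{t_i})\Big).\tag{1}$$

We write $J_n(\tau,v)$ for the payoff of $n$ deployments at spacing $\tau$, all with intensity $v$.

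Each robot $r$ in a finite set $\mathcal R$ has an intensity $v_r$. An effort vector $y\in[0,1]^{\mathcal R}$ has intensity $v_y=\sum_r y_rv_r$, and a team $B$ has $v_B=\sum_{r\in B}v_r$. By Hölder's inequality, $J_n(\tau,v_y)$ is concave in $y$. Two standard monitoring objectives have the form (1).

**Model 1 (Kalman filtering).** Let $dX_t=FX_t\,dt+dw_t$, where $F$ is Hurwitz and $w$ is a Brownian motion with positive definite covariance. Let $\Pi$ be the stationary covariance. The process is reversible exactly when $F\Pi=\Pi F^\top$.

Robot $r$ takes a linear measurement with independent Gaussian noise and information matrix $M_r\succeq0$. Set $v_r(x)=\frac12x^\top M_rx$ and $M_y=\sum_ry_rM_r$. Let $K$ be the covariance of $(X_{t_1},\dots,X_{t_\ell})$, and let $\mathbf M$ be block diagonal with the information matrices of the deployments. A Gaussian integral gives

$$J=\tfrac12\log\det(I+K^{1/2}\mathbf MK^{1/2}).\tag{2}$$

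This is the mutual information between the trajectory and the measurements. Equivalently, it is half the total reduction in the log-determinant of the filter covariance over all measurement updates. For a static state, that total is the covariance reduction used in [1].

**Model 2 (event detection).** Events have states in a finite set $\mathcal S$. They appear in state $s$ at Poisson rate $b_s$. Independently of one another, they jump from $s$ to $s'$ at rate $q_{ss'}$ and disappear at rate $d_s$. We assume detailed balance: there are $a_s>0$ with

$$a_sq_{ss'}=a_{s'}q_{s's},\qquad a_sd_s=b_s.$$

The vector $X_t$ of counts is then reversible, with independent Poisson$(a_s)$ coordinates in its stationary law [17]. Let $N=\sum_sa_s$ be the mean number of events present at one instant.

Robot $r$ detects an event in state $s$ with probability $p_r(s)\in[0,1)$, independently of other detections. The event trajectories $\gamma$ form a Poisson process, whose mean measure we denote by $\lambda$. For linear intensities $v_i(x)=\sum_sx_sw_i(s)$, its Laplace functional gives

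$$J=\int\Big(1-e^{-\sum_iw_i(\gamma_{t_i})}\Big)\lambda(d\gamma),\tag{3}$$

where $w_i=0$ while the event is absent. We take $v_r(x)=-\sum_sx_s\log(1-p_r(s))$. Then $J$ is the expected number of distinct events detected.

By (2) and (3), both payoffs are non-decreasing and submodular on robot–time pairs.

### C. Problem Formulation

Fix $\ell\ge2$ and $\tau>0$. Deployment times must lie in the window $[0,(\ell-1)\tau]$. In each problem, OPT denotes the supremum of the objective.

**Problem 1 (intermittent deployment).** Given a matroid on $\mathcal R$ with polytope $\mathcal P$, choose $\ell$ times and an independent team $B_i$ for each time, so as to maximize $J$. In the *divisible* version, each deployment uses an effort vector from a given compact convex set $\mathcal Y\subseteq[0,1]^{\mathcal R}$.

**Problem 2 (coupled allocation and deployment).** Let $g$ be a nonnegative, non-decreasing submodular allocation reward. Choose an independent set $A$ of a matroid on $\mathcal R$ to maximize $g(A)+h(A)$. Here $h(A)$ is the supremum of $J$ over the times when every deployment uses $A$.

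Problem 2 has the form proposed in [1]. The allocation here determines the sensing team, whereas in the example of [1] it determines the initial covariance.

**Remark II.1.** A bound on the number of active times is not a matroid constraint, contrary to [1, Theorem 1]. Allow one active time. A set of two robots at time 1 is feasible, and so is a single robot at time 2. Neither element of the first set can be added to the second.

## III. The Timing of Intermittent Deployments

### A. The Optimality of Equal Spacing

**Theorem 1.** *Let the environment be reversible. Take any schedule with $t_\ell-t_1\le(\ell-1)\tau$, and let $v=\frac1\ell\sum_iv_i$. For every $n\ge2$,*

$$J\le\frac{\ell-1}{n-1}J_n(\tau,v)+\Gamma_n,\tag{4}$$

*where $\Gamma_n$, defined in (5), satisfies $\Gamma_n\le J_n(\tau,v)$. In the two models it also has a bound $\Gamma$ independent of $n$:*

* *in Model 1, if $v=v_y$ with $y\in[0,1]^{\mathcal R}$, then $\Gamma=\frac12\log\det\big(\coth(-\tau F)+\Pi\sum_rM_r\big)$;*
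* *in Model 2, if $v$ is linear in the counts, then $\Gamma=N$.*

Taking $n=\ell$ shows that equal spacing with the average intensity earns at least half the payoff of any schedule, at every horizon. In the two models, it loses at most $\Gamma$.

*Proof.* We extract one probability law from the equally spaced schedule and use it to bound every gap of the given schedule.

*1) The reference law.* Let $\mathbb P$ be the law of $(X_\tau,\dots,X_{n\tau})$, and put $Z=e^{-J_n(\tau,v)}$. Define the probability law

$$d\mu=Z^{-1}e^{-\sum_jv(x_j)}\,d\mathbb P,$$

with marginals $\nu_1,\dots,\nu_n$. Reversibility gives $\nu_1=\nu_n$. Hence

$$\nu:=\frac1{n-1}\sum_{i=1}^{n-1}\nu_i=\frac1{n-1}\sum_{i=2}^{n}\nu_i .$$

Set

$$\Gamma_n=\log\max_i\ \operatorname*{ess\,sup}_x\ Z^{-1}\,\mathbb E\Big[e^{-\sum_{j\ne i}v(X_{j\tau})}\,\Big|\,X_{i\tau}=x\Big].\tag{5}$$

The conditional expectation is at most 1, so $\Gamma_n\le J_n(\tau,v)$.

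The density $\rho=d\nu/dm$ satisfies $0<\rho\le e^{\Gamma_n-v}$. Consequently $\log\rho$, $v$ and every $v_i\le\ell v$ are $\nu$-integrable. Let $\mathcal G$ be the set of positive functions $u$ with $\log u\in L^1(\nu)$, and write $L(u)=\int\log u\,d\nu$. With $\nu(v)=\int v\,d\nu$, we have

$$L(\rho)+\nu(v)\le\Gamma_n.\tag{6}$$

Define the cost of a gap of length $\sigma\ge0$ by

$$c(\sigma)=\sup_{u\in\mathcal G}\big\{2L(u)-\log\langle u,P_\sigma u\rangle\big\}-L(\rho).$$

This is a symmetric form of the rate function of [11]. The choice $u=\sqrt\rho$ shows that $c\ge0$, because $P_\sigma$ is a contraction on $L^2(m)$.

*2) The cost at spacing $\tau$.* Let $\pi_i$ be the law of $(x_i,x_{i+1})$ under $\mu$, and let $\pi$ be the average of $\pi_1,\dots,\pi_{n-1}$. Both marginals of $\pi$ equal $\nu$. The variational inequality for relative entropy gives, for $u\in\mathcal G$,

$$2L(u)-\log\langle u,P_\tau u\rangle\le \mathrm{KL}(\pi\,\|\,m\otimes P_\tau)=L(\rho)+\mathrm{KL}(\pi\,\|\,\nu\otimes P_\tau).$$

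The law $\mu$ is Markov. Joint convexity and the chain rule for relative entropy therefore yield

$$(n-1)c(\tau)\le\sum_{i=1}^{n-1}\mathrm{KL}(\pi_i\,\|\,\nu_i\otimes P_\tau)\le \mathrm{KL}(\mu\,\|\,\mathbb P)=J_n(\tau,v)-\sum_{i=1}^n\nu_i(v).$$

Since $v\ge0$,

$$c(\tau)+\nu(v)\le\frac{J_n(\tau,v)}{n-1}.\tag{7}$$

*3) Concavity.* Let $u=\sqrt{u_1u_2}$ with $u_1,u_2>0$. Then

$$2u(x)u(x')\le u_1(x)u_2(x')+u_2(x)u_1(x').$$

Integrating against the symmetric measure $m\otimes P_\sigma$ gives

$$\langle u,P_\sigma u\rangle\le\langle u_1,P_\sigma u_2\rangle.\tag{8}$$

Now let $\sigma=(\sigma_1+\sigma_2)/2$. Reversibility and the Cauchy–Schwarz inequality give

$$\langle u_1,P_\sigma u_2\rangle=\langle P_{\sigma_1/2}u_1,P_{\sigma_2/2}u_2\rangle\le\langle u_1,P_{\sigma_1}u_1\rangle^{1/2}\langle u_2,P_{\sigma_2}u_2\rangle^{1/2}.$$

All integrands are nonnegative, so these steps remain valid with infinite values. For $u_1,u_2\in\mathcal G$ we have $2L(u)=L(u_1)+L(u_2)$. Taking suprema gives

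$$2c\Big(\frac{\sigma_1+\sigma_2}2\Big)\ge c(\sigma_1)+c(\sigma_2).$$

In particular, $c\le2c(\tau)$ on $[0,2\tau]$ and $c(2\sigma)\le2c(\sigma)$. By (7), $c$ is finite. A finite, nonnegative, midpoint-concave function on $(0,\infty)$ is concave and non-decreasing. The gaps $\sigma_i=t_{i+1}-t_i$ thus satisfy

$$\sum_{i=1}^{\ell-1}c(\sigma_i)\le(\ell-1)c(\tau).\tag{9}$$

*4) Crossing one gap.* Let $\phi\in\mathcal G$ with $\phi\le1$, and let $\delta>0$. Apply (8) with $u_1=\rho/(P_\sigma\phi+\delta)$ and $u_2=\phi$. We get $\langle u,P_\sigma u\rangle\le1$, so

$$c(\sigma)\ge L(\phi)-L(P_\sigma\phi+\delta).$$

Let $\delta\downarrow0$. Monotone convergence shows that $P_\sigma\phi\in\mathcal G$ and

$$-L(P_\sigma\phi)\le c(\sigma)-L(\phi).\tag{10}$$

*5) Summing over the schedule.* Define $\phi_\ell=e^{-v_\ell}$ and $\phi_i=e^{-v_i}P_{\sigma_i}\phi_{i+1}$. The Markov property gives

$$e^{-J}=\int\phi_1\,dm=\int(\phi_1/\rho)\,d\nu.$$

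Jensen's inequality and repeated use of (10) imply

$$J\le L(\rho)-L(\phi_1)\le L(\rho)+\ell\,\nu(v)+\sum_{i=1}^{\ell-1}c(\sigma_i).$$

Substituting (9), (7) and (6) proves (4).

*6) The bound in Model 1.* The conditional expectation in (5) is a constant times $e^{-x^\top Hx}$ for some $H\succeq0$, so it is largest at $x=0$. There, after division by $Z$, it equals

$$\frac{d\nu_i}{dm}(0)=\det(\Pi\Sigma_i^{-1})^{1/2},$$

where $\Sigma_i$ is the covariance of $X_{i\tau}$ given all $n$ measurements.

Choose coordinates with $\Pi=I$, so that $F$ is symmetric. Revealing $X_{(i-1)\tau}$ and $X_{(i+1)\tau}$ can only reduce $\Sigma_i$. Hence

$$\Sigma_i^{-1}\preceq(I+e^{2\tau F})(I-e^{2\tau F})^{-1}+M_y=\coth(-\tau F)+M_y.$$

Using $M_y\preceq\sum_rM_r$ and changing coordinates back gives the stated bound.

*7) The bound in Model 2.* Split the trajectories according to whether they are present at time $i\tau$. The two parts are independent. The absent trajectories contribute the same factor to $Z$ and to the conditional expectation in (5). The present ones contribute at most 1 to the conditional expectation and, by (3), at least $e^{-N}$ to $Z$. Thus $\Gamma_n\le N$. ∎

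**Corollary 1.** *In every reversible environment, the divisible version of Problem 1 satisfies*

$$\lim_{\ell\to\infty}\frac{\mathrm{OPT}}{\ell}=\lim_{\ell\to\infty}\frac1\ell\max_{y\in\mathcal Y}J_\ell(\tau,v_y).$$

*In particular, equal spacing is optimal in the long run for every fixed team.*

*Proof.* Let $U_n=\max_{y\in\mathcal Y}J_n(\tau,v_y)$. The average effort of any schedule lies in $\mathcal Y$, so (4) gives

$$U_\ell\le\mathrm{OPT}\le\Big(\frac{\ell-1}{n-1}+1\Big)U_n .$$

Hence $\limsup\mathrm{OPT}/\ell\le\inf_nU_n/(n-1)\le\liminf U_\ell/\ell$. A fixed team is the case where $\mathcal Y$ is a single point. ∎

### B. The Necessity of Reversibility

**Theorem 2.** *Let the environment be either (a) an irreducible continuous-time chain with finitely many states, or (b) the linear system of Model 1. If it is not reversible, there are an intensity $v$ and spacings $\tau_1<\tau_2$ such that*

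$$\liminf_{\ell\to\infty}\frac{J_\ell(\tau_1,v)-J_\ell(\tau_2,v)}{\ell}>0.$$

*In case (b), $v$ comes from a single scalar sensor.*

The schedule with spacing $\tau_1$ fits in the window of length $(\ell-1)\tau_2$. Spreading the deployments evenly over that window is therefore suboptimal, even in the long run.

*Proof.* In case (a), let $G$ be the generator restricted to the mean-zero functions in $L^2(m)$. In case (b), choose coordinates with $\Pi=I$ and let $G=F$. In both cases, $G$ is a non-symmetric Hurwitz operator on a Euclidean space of dimension at least two.

For a unit vector $z$, put $k(t)=z^\top e^{tG}z$ in orthonormal coordinates. This is the autocovariance of $z(X_t)$ in case (a), and of $z^\top X_t$ in case (b).

*1) There are arbitrarily large $\tau$ with $k(\tau)=0$ for some $z$.* This is related to the characterization of positive operators in [18]. We give a direct proof.

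Suppose it fails. By connectedness, $z^\top e^{tG}z$ has one strict sign for all unit $z$ and all $t\ge t_0$. For each eigenvalue $\alpha$ of $G$, the number $\operatorname{Re}e^{t\alpha}$ then has that sign for all $t\ge t_0$. So every eigenvalue is real and the sign is positive.

Let $\alpha$ be the largest eigenvalue and $Q$ its spectral projection. Let $j$ be maximal with $H=(G-\alpha I)^jQ\ne0$. Since $j!\,t^{-j}e^{-t\alpha}e^{tG}\to H$, we have $H+H^\top\succeq0$.

If $j\ge1$, then $H$ is nilpotent and has trace zero, which forces $H+H^\top=0$. A nilpotent skew-symmetric matrix vanishes, a contradiction. Thus $H=Q$ and $GQ=\alpha Q$.

If $Qz=0$, then $z^\top(Q+Q^\top)z=0$, so $Q^\top z=0$. The invariant subspace $\ker Q$ is therefore orthogonal to the range of $Q$. Repeating the argument on $\ker Q$ shows that $G$ is symmetric, a contradiction.

*2) The accumulated correlation is not monotone.* Put

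$$\omega(\sigma)=\sum_{j\ge1}k(j\sigma)^\beta,$$

with $\beta=1$ in case (a) and $\beta=2$ in case (b).

The entries of $e^{tG}$ span a finite-dimensional, translation-invariant space of exponentially decaying analytic functions. The maximum modulus on $[0,1]$ is a norm on this space. Hence there are $C,\kappa>0$, independent of $z$ and $\tau$, such that

$$|k(\tau+t)|\le Ce^{-\kappa t}\Delta\quad(t\ge0),\qquad\Delta:=\max_{[\tau,\tau+1]}|k|>0.$$

For large $\tau$, it follows that $|\omega(\sigma)-k(\sigma)^\beta|\le\Delta^\beta/3$ on $[\tau,\tau+1]$.

Choose such a $\tau$ and $z$ with $k(\tau)=0$. Then $|\omega(\sigma)|>|\omega(\tau)|$ for some $\sigma>\tau$. Since $\omega$ tends to zero, it cannot be non-increasing. So there are $\tau_1<\tau_2$ with $\omega(\tau_1)<\omega(\tau_2)$.

*3) Weak sensing.* In case (a), take $v=\varepsilon(z+\|z\|_\infty)$. Then $\lim J_\ell(\sigma,v)/\ell$ is minus the logarithm of the Perron root of $\operatorname{diag}(e^{-v})P_\sigma$. Its standard expansion in terms of the mean and the asymptotic variance is

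$$\varepsilon\|z\|_\infty-\tfrac12\varepsilon^2\big(1+2\omega(\sigma)\big)+O(\varepsilon^3).$$

In case (b), take $v(x)=\frac\varepsilon2(z^\top x)^2$. The matrices $[k(|i-j|\sigma)]_{i,j\le\ell}$ have norms bounded uniformly in $\ell$. Expanding (2) gives, as $\ell\to\infty$,

$$J_\ell(\sigma,v)/\ell=\tfrac12\varepsilon-\tfrac14\varepsilon^2\big(1+2\omega(\sigma)\big)+O(\varepsilon^3)+o(1).$$

In both cases, a sufficiently small fixed $\varepsilon>0$ proves the claim. ∎

## IV. Algorithm Analysis

We now return to indivisible robots. In Model 1, put $\tilde v_r=v_r$. In Model 2, put $\tilde v_r(x)=\sum_sx_sp_r(s)$. Define the concave function

$$\Phi(y)=J_\ell\Big(\tau,\sum_ry_r\tilde v_r\Big).$$

**Algorithm 1:** Equal spacing with rounded teams.

**Input:** the model, the matroid, $\ell$, $\tau$ and $\varepsilon\in(0,1)$.

1. Find $y\in\mathcal P$ with $\Phi(y)\ge(1-\varepsilon)\max_{\mathcal P}\Phi$.
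2. Set $t_i=(i-1)\tau$ for $i=1,\dots,\ell$.
3. Draw $B_1,\dots,B_\ell$ by independent swap roundings of $y$.

**Output:** the times $t_i$ and the teams $B_i$.

**Theorem 3 (Performance and complexity).** *Let the environment be reversible.*

1. *For Problem 1 in Model 2, Algorithm 1 achieves*
$$\mathbb E J\ge(1-1/e-\varepsilon)\,\mathrm{OPT}-N.$$
2. *For every $\delta>0$, achieving $(1-1/e+\delta)\,\mathrm{OPT}-N$ in that problem is NP-hard, even for uniform matroids.*
3. *For Problem 1 in Model 1, let $\eta$ be the largest eigenvalue of $(\Pi^{-1}+M_y)^{-1}M_r$ over the robots with $0<y_r<1$, or zero if there are none. If $\eta\le1/2$, Algorithm 1 achieves*
$$\mathbb E J\ge(1-2\eta)(1-\varepsilon)(\mathrm{OPT}-\Gamma).$$
4. *For Problem 2 in either model, continuous greedy followed by equal spacing achieves $(1-1/e-\varepsilon)(\mathrm{OPT}-\Gamma)$ in expectation.*
5. *Both methods use polynomially many oracle calls and real arithmetic operations in $\ell$, $|\mathcal R|$, $1/\varepsilon$ and the model dimension. Here exponentials and logarithms count as operations, and the transition matrix over time $\tau$ is given.*

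*Proof.* *1)* Consider any feasible schedule, with payoff $J'$. Let $\tilde J$ be its payoff when each $v_r$ is replaced by $\tilde v_r$. For numbers $p_j\in[0,1]$,

$$1-e^{-\sum_jp_j}\ge(1-1/e)\min\Big\{1,\sum_jp_j\Big\}\ge(1-1/e)\Big(1-\prod_j(1-p_j)\Big).$$

Apply this to each trajectory in (3), with $j$ ranging over the selected robot–time pairs. It gives $\tilde J\ge(1-1/e)J'$.

The average $\bar y$ of the team indicators lies in $\mathcal P$. Theorem 1 with $n=\ell$ gives $\tilde J\le\Phi(\bar y)+N$. Therefore

$$\max_{\mathcal P}\Phi\ge(1-1/e)\,\mathrm{OPT}-N.\tag{11}$$

For each $s$, the function $B\mapsto1-\prod_{r\in B}(1-p_r(s))$ is submodular. Swap rounding thus gives

$$\mathbb E\prod_{r\in B_i}(1-p_r(s))\le\prod_r(1-y_rp_r(s))\le e^{-\sum_ry_rp_r(s)}.$$

The teams are independent, so these bounds multiply along each trajectory. By (3), $\mathbb EJ\ge\Phi(y)$. Combining this with (11) proves the claim.

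*2)* We may assume $\delta<1/e$. By [19], it is NP-hard to distinguish set systems in which $k$ sets cover the universe $\mathcal S$ from those in which any $k$ sets cover at most a fraction $1-1/e+\delta/2$.

Create one robot per set and allow teams of size $k$. Let $p_r=1-\delta/8$ on the set of robot $r$, and $p_r=0$ elsewhere. Take $a_s=1$, no jumps, and $b_s=d_s$ with $e^{-\tau d_s}\le\delta/8$. Then $N=|\mathcal S|$.

In the first case, repeating the cover at spacing $\tau$ and counting only newly arrived events gives $\mathrm{OPT}\ge(1-\delta/4)\ell N$. For $\ell=\lceil8/\delta\rceil$, the proposed guarantee exceeds $(1-1/e+\delta/2)\ell N$.

A deployment detects, in expectation, at most as many events as the number of states its team covers. Some output team must therefore cover more than a fraction $1-1/e+\delta/2$ of $\mathcal S$. This is impossible in the second case.

*3)* Theorem 1 gives $\max_{\mathcal P}\Phi\ge\mathrm{OPT}-\Gamma$. It remains to prove $\mathbb EJ\ge(1-2\eta)\Phi(y)$.

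Index the robot–time pairs by $j$. Let $\chi_j$ indicate that $j$ is selected, and let $y_j=\mathbb E\chi_j$. By (2), there are matrices $C_j\succeq0$ with $2J=\log\det(I+\sum_j\chi_jC_j)$. Define

$$D=\Big(I+\sum_jy_jC_j\Big)^{-1},\qquad H_j=D^{1/2}C_jD^{1/2},\qquad R=D+\sum_j\chi_jH_j.$$

Then $\mathbb ER=I$, $R\succeq D$, $2\Phi(y)=-\log\det D$, and

$$2J=2\Phi(y)+\log\det R.\tag{12}$$

For $j=(r,i)$, the norm of $H_j$ is the largest eigenvalue of $\Sigma_iM_r$, where $\Sigma_i$ is the posterior covariance of $X_{t_i}$ under the constant effort $y$. Since $\Sigma_i\preceq(\Pi^{-1}+M_y)^{-1}$, we have $\|H_j\|\le\eta$ whenever $0<y_j<1$.

A vector $\zeta$ with at most two nonzero coordinates satisfies $\zeta\zeta^\top\preceq2\operatorname{diag}(\zeta_j^2)$. Summing over the martingale increments of swap rounding gives $\operatorname{Cov}(\chi)\preceq2\operatorname{diag}(y_j(1-y_j))$. Hence

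$$\mathbb E(R-I)^2\preceq2\sum_jy_j(1-y_j)H_j^2\preceq2\eta(I-D).\tag{13}$$

We use the identity

$$\log x=(x-1)-(x-1)^2\psi(x),\qquad\psi(x)=\int_0^\infty\frac{ds}{(1+s)^2(x+s)}.$$

The integral shows that $R\succeq D$ implies $\psi(R)\preceq\psi(D)$. Dropping one factor $(1+s)^{-1}$ shows that $(1-x)\psi(x)\le-\log x$ on $(0,1]$. With (13),

$$\mathbb E\log\det R\ge-\operatorname{tr}\big[\mathbb E(R-I)^2\,\psi(D)\big]\ge-2\eta\operatorname{tr}\big[(I-D)\psi(D)\big]\ge2\eta\log\det D.$$

Substituting in (12) proves the claim.

*4)* Theorem 1 gives, for every $A$,

$$J_\ell(\tau,v_A)\le h(A)\le J_\ell(\tau,v_A)+\Gamma.$$

The function $g(A)+J_\ell(\tau,v_A)$ is nonnegative, non-decreasing and submodular. Its maximum is at least $\mathrm{OPT}-\Gamma$, and equal spacing attains its value for every $A$. Apply continuous greedy to it.

*5)* In Model 1, formula (2) evaluates the objective and its gradient. In Model 2, let $T$ be the substochastic transition matrix of one event over time $\tau$, and let $v(x)=\sum_sx_sw(s)$. Counting each event at its last detection gives

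$$J_\ell(\tau,v)=\sum_{j=0}^{\ell-1}\sum_sa_s(1-e^{-w(s)})\,\theta_j(s),\tag{14}$$

where $\theta_0=\mathbf 1$ and $\theta_{j+1}=\mathbf 1-T(\mathbf 1-e^{-w}\theta_j)$. The product $e^{-w}\theta_j$ is entrywise. Differentiating this recursion gives the gradient.

Step 1 maximizes a nonnegative concave function over a matroid polytope, which the ellipsoid method does with polynomially many evaluations. Swap rounding and continuous greedy are also polynomial. ∎

**Remark IV.1.** The upper bounds on OPT allow arbitrary real deployment times. The guarantees therefore also hold when deployments are restricted to integer times and $\tau$ is an integer.

## V. Analytical Examples

*1) Independent sites.* In Model 2 without jumps, and with every $d_s>0$, formula (14) gives

$$\lim_{\ell\to\infty}\frac{\Phi(y)}\ell=\sum_sa_s\frac{(1-e^{-w_s})(1-e^{-\tau d_s})}{1-e^{-w_s-\tau d_s}},\qquad w_s=\sum_ry_rp_r(s).$$

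The long-run relaxation is then an explicit concave program with one variable per robot.

*2) The payoff is not concave in the gaps.* Take $F=-\operatorname{diag}(1,2)$ and $\Pi=I$. Measure $x_1+x_2$, wait for time $\sigma$, and measure $x_1-x_2$, both with unit noise variance. Then

$$J=\tfrac12\log\big(9-(e^{-\sigma}-e^{-2\sigma})^2\big).$$

This has a strict minimum at $\sigma=\log2$. Even in a reversible environment, the payoff need not be monotone or concave in a gap. This is why the proof of Theorem 1 works with the upper bound $c(\sigma)$.

*3) A boundary term is necessary.* Take a scalar Gaussian process with covariance $e^{-|t|}$. Use three deployments at spacing $\tau$, with measurement precisions $\varepsilon(1+\delta)$, $\varepsilon(1-2\delta)$ and $\varepsilon(1+\delta)$. Expanding (2) gives

$$\frac{\partial J}{\partial\delta}\Big|_{\delta=0}=\varepsilon^2e^{-2\tau}(1-e^{-2\tau})+O(\varepsilon^3).$$

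For small $\varepsilon$, moving effort toward the ends helps. So the additive term in (4) cannot be removed when $n=\ell$.

## VI. Conclusions and Future Work

For payoffs of the form (1), reversibility settles the long-run timing of deployments with a fixed team or divisible effort: they should be equally spaced. For irreducible finite chains and stable linear Gaussian systems, no weaker assumption gives this conclusion for all sensors and budgets. In reversible event detection with indivisible robots, choosing the times adds no loss to the factor $1-1/e$ already required for choosing one team, apart from a term independent of the horizon.

Two questions remain open. For Kalman filtering with changing indivisible teams, our guarantee needs each robot to supply a small share of the precision, and we do not know whether $1-1/e$ is attainable without that condition. We also do not know whether equal spacing minimizes the time average of the log-determinant of the filter covariance, which is not a payoff of the form (1).
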